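# POLYNOMIAL MIXING OF THE GIBBS SAMPLER FOR DIRICHLET PROCESS POSTERIORS FROM QUANTAL RESPONSES AND SEPARATED RANDOM INSPECTIONS

Claude

*Autonomous unpublished manuscript*

The posterior of a Dirichlet process from censored data is commonly computed by a Gibbs sampler which alternately imputes the observations and draws the unknown distribution. We show that this sampler mixes in polynomial time, from every starting point, in two settings where the posterior need not be log-concave. For quantal responses the bound holds for all data and all Dirichlet priors. It is polynomial in the sample size, the number of doses, the total prior mass and the reciprocal of the least prior mass of a cell determined by the doses. For independent subjects inspected several times each, the mixing time is at most a power of the sample size with probability tending to one. Here the prior parameter is fixed and dominates a multiple of Lebesgue measure on the dose range, the inspections of a subject are separated, and the tolerance and inspection distributions are smooth and nondegenerate.

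*AMS 2020 Subject Classifications.* Primary 62N02, 60J22; secondary 62F15, 62P10.

*Key words and phrases.* Dirichlet process, quantal response data, interval censoring, Gibbs sampler, mixing time, canonical paths.

**1. Introduction.** Suppose the tolerances of $N$ subjects are drawn from an unknown distribution $F$, which has the Dirichlet process prior DP($\alpha$) of Ferguson (1973). A subject tested at one dose gives a quantal response, which tells on which side of the dose the tolerance lies. A subject tested at several doses, or inspected at several times in a survival study, gives an interval containing the unobserved value. The doses cut the line into cells, and the problem is to compute the posterior distribution of the cell probabilities.

Antoniak (1974) identified the posterior as a mixture of Dirichlet processes. For quantal responses, Bhattacharya (1981) described the random parameter vector of this mixture by reweighted Markov chains, and found a normal limit when the doses are fixed and the prior mass grows like $N$. Zhou (2004) gave a formula for the Bayes estimate from interval data, with exponentially many terms in general. In practice one uses the data augmentation of Tanner and Wong (1987), adapted to these problems by Gelfand and Kuo (1991) and Doss (1994). Doss proved that the sampler converges. For related mixture samplers, Petrone, Roberts and Rosenthal (1999) obtained a general bound which deteriorates at least exponentially in $N$, and left sharper bounds open. Ascolani, Manildo and Zanella (2025) found scaling limits for finite mixtures with an uninformative likelihood.

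If every cell has prior mass at least 1, the posterior is log-concave and general methods apply (Lovász and Vempala (2007)). But a fixed $\alpha$ gives this much mass to only a bounded number of cells. Comparison with a log-concave density then loses a factor for each of the other cells, and yields no polynomial bound.

In Section 2 we construct paths along which such a loss occurs in only four cells at a time. This gives Theorem 1, a bound on the relaxation time for every set of quantal responses. It is polynomial in $N$, the number of cells, the total prior mass and the reciprocal of the least cell mass. Doubly censored data are covered in Remark 1.

With one dose per subject, the posterior can also be integrated one dose at a time. With several doses the likelihood links distant values of $F$, and this is no longer possible. Section 3 treats this case for a fixed prior and random, separated doses, under the regularity conditions (A1)–(A3). Theorem 2 shows that, with probability tending to one, the sampler mixes in polynomial time from every starting point. We know of no earlier polynomial guarantee for any method of computing this posterior. The exponents in both theorems are large and are not claimed to be sharp.

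**2. Relaxation time of the chain of random parameter vectors.** Let $x_1<\cdots<x_{d-1}$ include all the doses. These points determine $d$ cells, closed on the right, with probabilities $\theta=(\theta_1,\ldots,\theta_d)$. The prior of $\theta$ is the multivariate beta (Dirichlet) distribution $\mathrm{Be}(\mathbf a)$, where $a_l$ is the $\alpha$-mass of the $l$th cell. Null cells are discarded, so $a_l>0$. Put
$$M=\textstyle\sum_l a_l,\qquad a_*=\min(1,a_1,\ldots,a_d).$$
The $i$th subject lies in an unobserved cell $Y_i$, known to belong to a nonempty set $J_i$. For a quantal response, $J_i$ has the form $\{1,\ldots,j\}$ or $\{j+1,\ldots,d\}$. For $s\in[0,\infty)^d$ and $y\in\prod_iJ_i$, write
$$|s|=\textstyle\sum_l s_l,\qquad s(J)=\sum_{l\in J}s_l,\qquad s^y=\prod_i s_{y_i},\qquad L(s)=\prod_i s(J_i)=\sum_y s^y.$$
With $\langle\cdot\rangle$ denoting prior expectation, the posterior of $Y$ is $\pi(y)=\langle\theta^y\rangle/\langle L\rangle$. Let $\nu(y)$ be the vector of cell counts, so that $\mathbf a+\nu(Y)$ is the random parameter vector. One step of the sampler consists of the two draws
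$$\theta\mid Y\sim \mathrm{Be}(\mathbf a+\nu(Y)),\qquad P[Y_i=l\mid\theta]=\theta_l/\theta(J_i),\quad l\in J_i, \tag{1}$$
the $Y_i$ being independent given $\theta$.

The chain of $Y$'s is reversible and has nonnegative eigenvalues (Liu, Wong and Kong (1994)). Its relaxation time, the reciprocal of its spectral gap, is the least $\tau\ge1$ such that, under the posterior,
$$\operatorname{Var}f(Y)\le\tau\,E\operatorname{Var}(f(Y)\mid\theta)\qquad\text{for all }f. \tag{2}$$
Since $\pi(y)\ge\{a_*/(N+M)\}^N$, the total variation distance from $\pi$ after $t$ steps, from any starting point, is at most
$$\{(N+M)/a_*\}^{N/2}e^{-t/\tau}. \tag{3}$$
The same bound holds for the next draw of $\theta$. The data do not change the conditional law of $F$ given $\theta$, so it also holds for the resulting draw of $F$.

We shall estimate $\tau$ by means of a lattice. Put
$$n=N+d+\lceil M\rceil,\qquad K=4n^3-1,\qquad R=(K+1)/a_*.$$
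Let $\Omega$ be the set of nonnegative integer vectors $\kappa$ with $|\kappa|=K$, regarded as allocations of $K$ units to the cells. Two allocations are *adjacent* if they differ by moving one unit to any other cell. Let $\Omega^+$ consist of those $\kappa\in\Omega$ with $\kappa(J_i)\ge2N$ for all $i$. Define
$$\rho_l(k)=\int_k^{k+1}u^{a_l-1}du,\qquad \rho(\kappa)=\prod_l\rho_l(\kappa_l),\qquad w=\rho L,\qquad Z=\sum_{\Omega^+}w.$$
If $a_l\ge1$, then $\rho_l$ is nondecreasing and log-concave. If $a_l<1$, it decreases on $\{0,\ldots,K\}$ from $1/a_l$ to a value at least $1/(K+1)$. In either case, for integers $j,k\in[0,K]$,
$$\rho_l(0)\le R\rho_l(k),\qquad \rho_l(j)\rho_l(k)\le R\rho_l(j')\rho_l(k') \tag{4}$$
whenever $j',k'$ lie between $j$ and $k$ and $j'+k'=j+k$.

LEMMA 1. *Let the $J_i$ be arbitrary and let $\Lambda,B\ge1$. Suppose each pair $\kappa,\kappa'\in\Omega^+$ is joined by a path in $\Omega^+$ of at most $\Lambda$ steps, and that for each $\eta\in\Omega^+$,*
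$$\sum_{(\kappa,\kappa'):\ \eta\text{ is on their path}}w(\kappa)w(\kappa')\le BZw(\eta). \tag{5}$$
*Then $\tau\le32d^3\Lambda B$.*

PROOF. Fix $f$. Put $Q_c(s)=\sum_ys^y(f(y)-c)^2$ and $V(s)=\min_cQ_c(s)$. These functions are homogeneous of degree $N$ and nondecreasing in each coordinate. When $L(s)>0$,
$$Q_c(s)=V(s)+L(s)(g(s)-c)^2,\qquad g(s)=\textstyle\sum_ys^yf(y)/L(s).$$
Inequality (2) reads $\min_c\langle Q_c\rangle\le\tau\langle V\rangle$.

Let $\kappa,\kappa'\in\Omega^+$ be adjacent, with coordinatewise minimum $\kappa^-$. Then $L(\kappa^-)\ge(1-1/(2N))^NL(\kappa)\ge L(\kappa)/2$, so
$$V(\kappa)\ge Q_{g(\kappa)}(\kappa^-)\ge\tfrac12L(\kappa)\{g(\kappa)-g(\kappa^-)\}^2.$$
The same holds for $\kappa'$. Hence
$$\min\{w(\kappa),w(\kappa')\}\{g(\kappa)-g(\kappa')\}^2\le4\rho(\kappa)V(\kappa)+4\rho(\kappa')V(\kappa').$$
Now write $\min_c\sum_{\Omega^+}w(g-c)^2$ as $(2Z)^{-1}\sum_{\kappa,\kappa'}w(\kappa)w(\kappa')\{g(\kappa)-g(\kappa')\}^2$. Erase loops from the paths, apply the Cauchy–Schwarz inequality along each, and use (5) at the lighter end of each edge. A vertex has fewer than $d^2$ neighbours, so we obtain
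$$\min_c\sum_{\Omega^+}\rho Q_c\le(1+2d^2\Lambda B)\sum_{\Omega^+}\rho V. \tag{6}$$

It remains to replace sums by prior expectations. If $H$ is homogeneous of degree $N$, then
$$\int_{u\le|s|\le v}H(s)\prod_ls_l^{a_l-1}ds=\lambda(u,v)\langle H\rangle,\qquad \lambda(u,v)=\frac{\prod_l\Gamma(a_l)}{\Gamma(M)}\int_u^vx^{N+M-1}dx.$$
Integrating $V$ over the disjoint cubes $\kappa+[0,1)^d$ gives
$$\textstyle\sum_{\Omega^+}\rho V\le\lambda(K,K+d)\langle V\rangle. \tag{7}$$

For a lower bound, fix $y$ and put $\nu=\nu(y)$. Let $S_k$ be the sum of $\rho(\kappa)\kappa^y$ over nonnegative integer vectors with $|\kappa|=k$ and all $\kappa(J_i)\ge2N$. The function $k\rho_l(k)$ is nondecreasing. Adding a unit to a fixed cell with $\nu_l\ge1$ therefore shows that $S_k$ is nondecreasing.

Consider the points $s$ with $K-d\le|s|\le K$ and with $s_l\ge2N$ whenever $\nu_l\ge1$. Their integer parts are counted in $\sum_{K-2d<k\le K}S_k\le2dS_K$, and satisfy $\lfloor s\rfloor^y\ge s^y/2$. Under $\mathrm{Be}(\mathbf a+\nu)$, a coordinate with $\nu_l\ge1$ is stochastically larger than $\mathrm{Beta}(1,N+M)$. The probability that some such coordinate is below $2N/(K-d)$ is thus at most $2N^2(N+M)/(K-d)\le1/2$. It follows that $2dS_K\ge\frac14\lambda(K-d,K)\langle\theta^y\rangle$. Multiplying by $(f(y)-c)^2$ and summing over $y$, we get
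$$\textstyle\sum_{\Omega^+}\rho Q_c\ge(8d)^{-1}\lambda(K-d,K)\langle Q_c\rangle. \tag{8}$$
Finally, $\lambda(K,K+d)/\lambda(K-d,K)\le\exp\{d(N+M)/(K-d)\}\le e^{1/4}$. The lemma follows from (6)–(8).

The next lemma supplies the paths. It involves neither the prior nor the data. Write $\kappa[j]=\kappa_1+\cdots+\kappa_j$.

LEMMA 2. *Each pair $\kappa,\kappa'\in\Omega$ can be joined by a path of at most $2dK$ steps, in such a way that every vertex $\eta$ of the path has the following properties.*

(a) *Each coordinate and each partial sum of $\eta$ lies between the corresponding values for $\kappa$ and $\kappa'$.*

(b) *$\eta_l\in\{\kappa_l,\kappa'_l\}$ for all but at most four $l$.*

(c) *There are $s\le t$ such that $\eta[j]=\kappa[j]$ for $j<s$, $\eta[j]=\kappa'[j]$ for $j\ge t$, and $\kappa'[j]-\kappa[j]$ has constant sign for $s\le j<t$.*

*Moreover, with $\eta'=\kappa+\kappa'-\eta$, a given pair $(\eta,\eta')$ arises from at most $4d^4(K+1)^4$ pairs $(\kappa,\kappa')$.*

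PROOF. Put $D_j=\kappa'[j]-\kappa[j]$ and $z_l=\Delta D_l$, where $\Delta$ is the backward difference. We specify a vertex by $P_j=\eta[j]-\kappa[j]$, and must pass from $P=0$ to $P=D$. Property (a) says that $P_j$ lies between $0$ and $D_j$, and $\Delta P_l$ between $0$ and $z_l$.

A *run* of a sequence is a maximal interval of indices on which it has constant nonzero sign. We treat the runs of $D$ from right to left. Consider a run $[b,e]$ on which $D>0$. For a negative run, replace $D,P$ by $-D,-P$.

*Construction.* For $v\ge0$ put $v\oplus z=v+z$ if $v+z\ge0$, and $v\oplus z=v$ otherwise. A *walk* is a nonnegative sequence satisfying $W_l=W_{l-1}\oplus z_l$. Its increment $\Delta W_l$ equals $z_l$ or $z_l^+=\max(z_l,0)$, and is a nonincreasing function of $W_{l-1}$. Checking the two cases in the definition of $\oplus$ gives
$$W_{l-1}=W_l\oplus(z_l-2\Delta W_l). \tag{9}$$
For $s\in[b,e]$ and a sequence $U$ on $[s,e]$, define
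$$P^U_j=0\quad(j<s),\qquad P^U_j=\min(U_j,D_j)\quad(s\le j\le e),\qquad P^U_j=D_j\quad(j>e).$$
Let $W$ and $W'$ be the walks on $[s,e]$ with $W_s=0$ and $W'_s=\min(z_s^+,D_s)$. Stage $s$ of the path leads from $P^W$ to $P^{W'}$, and the stages are taken in the order $s=e,e-1,\ldots,b$. For $s>b$ we have $W'_s=0\oplus z_s$, so each stage ends where the next begins. For $s=b$ we have $W'=D$ on $[b,e]$, so the last stage completes the run.

Fix $s$ and put $E=W'-W$. By the monotonicity of the increments, $|E|$ is nonincreasing on each run of $E$. Treat these runs from left to right. For a run $I$ with first index $i$, and for $m=|E_i|,\ldots,1,0$ in turn, use the vertex $P^U$ with
$$U_j=\begin{cases}W'_j,&j<i,\\ W_j+\operatorname{sgn}(E_j)(|E_j|-m)^+,&j\in I,\\ W_j,&j>\max I.\end{cases}$$
This leads from $U=W$ to $U=W'$. At the first index of each run, $|E_i|\le|z_i|$. A stage therefore takes at most $\sum_l|z_l|\le2K$ steps, and there are at most $d$ stages altogether.

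*Properties* (a)–(c). Each $U_j$ lies between $W_j$ and $W'_j$. Also $\Delta U_l$ lies between $\Delta W_l$ and $\Delta W'_l$. Inside $I$ this holds because $x\mapsto(x-m)^+$ is monotone and 1-Lipschitz. At the two boundaries of $I$ it holds because $E_{l-1}E_l\le0$. Consequently $U\ge0$, $z_l\le\Delta U_l\le z_l^+$, and $U-D$ is nondecreasing.

Let $t$ be the first index with $U_t\ge D_t$, or $e+1$ if there is none. Then $P=P^U$ satisfies
$$P_j=0\quad(j<s),\qquad P_j=U_j\quad(s\le j<t),\qquad P_j=D_j\quad(j\ge t). \tag{10}$$
This proves (c). For (a), only the increments at $s$ and $t$ remain to be checked. We have $\Delta P_s=U_s\in[0,z_s^+]$. If $t>s$, then $\Delta P_t=D_t-U_{t-1}\ge z_t$. This increment is at most $\Delta U_t$ when $t\le e$, and at most $0$ when $t=e+1$. Thus (a) holds.

Changing $m$ by one changes $U$ by one on an interval. Since $U-D$ is nondecreasing, it also changes $P$ by one on an interval, possibly empty. Successive vertices are therefore adjacent or equal.

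Let $i'$ be the first index of $I$ with $|E_{i'}|\le m$, or $\max I+1$ if there is none. On the three stretches $[s,i)$, $[i,i')$ and $[i',e]$, the sequence $U$ equals, respectively,
$$W',\qquad W'-m\operatorname{sgn}E_i,\qquad W.$$
Hence $\Delta P_l\in\{0,z_l\}$ unless $l\in\{s,i,i',t\}$, which is (b).

*Counting.* Record the sign of the run of $D$, the indices $s,i,i',t$, and the number $m\operatorname{sgn}E_i$. Intersect each of the three stretches with $[s,t)$, and record the value of the corresponding walk at the last remaining index, if any. These values lie in $\{0,\ldots,K\}$. There are at most $2d^4(2K+1)(K+1)^3$ records.

Since $\eta'_l-\eta_l=z_l-2\Delta P_l$, formula (9) recovers each walk backwards along its stretch from $(\eta,\eta')$ and the record. This determines $P_j$ for $j<t$. For $j\ge t$, (10) gives $P_j=\eta[j]-\eta'[j]$. Thus $P$ is determined, and with it $\kappa$ and $\kappa'$. The trivial case $\kappa=\kappa'$ adds at most one pair, and the proof is complete.

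By (4), (a) and (b), every vertex of these paths satisfies
$$\rho(\kappa)\rho(\kappa')\le R^4\rho(\eta)\rho(\eta'). \tag{11}$$
The main result of this section now follows.

THEOREM 1. *For every set of $N$ quantal responses and every prior $\mathrm{Be}(\mathbf a)$, the sampler* (1) *has relaxation time*
$$\tau\le(2n)^{35}a_*^{-4},\qquad n=N+d+\lceil M\rceil.$$

PROOF. Let $\kappa,\kappa'\in\Omega^+$ and let $\eta$ be on their path. Each $\eta(J_i)$ is a partial sum or $K$ minus a partial sum. By (a), $\eta(J_i)$ and $\eta'(J_i)$ lie between $\kappa(J_i)$ and $\kappa'(J_i)$, and they have the same sum as these two numbers. Hence $\eta,\eta'\in\Omega^+$ and $L(\kappa)L(\kappa')\le L(\eta)L(\eta')$. Multiply by (11) and sum over $\eta'$. This gives (5) with $B=4d^4(K+1)^4R^4$. Lemma 1, with $\Lambda=2dK$, yields
$$\tau\le256d^8(K+1)^9a_*^{-4}\le2^{26}n^{35}a_*^{-4}.$$

REMARK 1. Complete observations merely add unit masses to $\alpha$, so Theorem 1 covers every doubly censored sample. Some dependence on the cell masses is unavoidable: if all $J_i=\{1,2\}$, the centred count $\nu_1$ is an eigenfunction, and $\tau\ge1+N/(a_1+a_2)$.

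Bounds for (1), with arbitrary $J_i$, carry over to two variants. The Pólya urn sampler, which updates one randomly chosen $Y_i$ given the others, has relaxation time at most $N\tau$. Indeed, the Efron–Stein inequality given $\theta$ bounds $E\operatorname{Var}(f\mid\theta)$ by $\sum_iE\operatorname{Var}(f\mid Y_j,\,j\ne i)$.

Doss's version imputes the tolerances themselves, and its cell indicators follow (1). Represent its draw of $F$ as a normalized sum of a gamma process with parameter $\alpha$ and exponential masses at the imputed values. Once the indicators of two copies agree, use the same random variables in both. The shares within a cell are independent of the cell totals, and the gamma process has expected share at least $a_*/(a_*+N)$. Tracing an imputed value back through its ancestors shows that the copies still differ $t$ steps later with probability at most $N(1+a_*/N)^{-t}$.

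**3. Asymptotics for subjects inspected several times.** The subjects are now independent and identically distributed. A subject has tolerance $X$ with distribution $F_0$ and is tested at doses $0<T_1<\cdots<T_k<1$. The number $k\ge1$ and the doses are random and independent of $X$. We observe the doses and which of the $k+1$ resulting intervals contains $X$. The cells are those determined by all the doses. We assume the following.

(A1) On $[0,1]$, $F_0$ is twice continuously differentiable with positive derivative $f_0$, and $0<F_0(0)<F_0(1)<1$.

(A2) For some $\sigma>0$, always $T_{j+1}-T_j\ge\sigma$. The first and last doses have continuously differentiable densities $q_1,q_2$ on $[0,1]$. The measure $B\mapsto E\,\#\{j<k:(T_j,T_{j+1})\in B\}$ has a twice continuously differentiable density $q$ on $[0,1]^2$. The dose intensity $q_1(x)+\int q(u,x)du$ is positive on $[0,1]$.

(A3) The finite measure $\alpha$ does not depend on $N$, and dominates a positive multiple of Lebesgue measure on $[0,1]$.

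For example, (A2) holds for two doses with joint density proportional to $\{(v-u-\sigma)^+\}^3$, where $\sigma<1/2$.

Projecting $X$ onto $[0,1]$ does not affect the data. We therefore regard $F_0$ as a distribution on $[0,1]$ with atoms at both ends. We identify $\kappa\in\Omega$ with the distribution $F$ giving mass $\kappa_l/K$ to $x_l$, where $x_d=1$. An observed interval is written $J=(U,V]$, with $U=-1$ for a first interval and $V=1$ for a last one. The remaining intervals are called *inner*.

Let $\mathbb P$ be the law of $J$ and $\mathbb P_N$ its empirical law. The symbol $\mathbb E\sum_J$ denotes the expected sum over all $k+1$ intervals of a dose schedule, and $\|\cdot\|$ is the norm of $L^2[0,1]$. Put
$$\varepsilon=(\log N/N)^{1/3},\qquad\delta=\varepsilon^{3/2}=(\log N/N)^{1/2}.$$
The letters $C,c$ denote positive constants depending only on the model and $\alpha$, and $N$ is taken to be large.

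For a function $\phi$ on $(0,1)$, set $\phi(J)=\phi(V)-\phi(U)$, with $\phi(-1)=\phi(1)=0$. Since $k\le1+1/\sigma$ and $\sum_j\phi(T_j)^2\le k^2\sum_J\phi(J)^2$, there is $c_0>0$ such that
$$\mathbb E\textstyle\sum_J\phi(J)^2\ge c_0\|\phi\|^2. \tag{12}$$
Also, let $F_1,F_2$ be distribution functions and let $0<u<v<1$ with $v-u\ge\sigma$. Averaging over $[v-\sigma/3,v]$ and $[u,u+\sigma/3]$ gives
$$F_1(v)-F_2(u)\ge\tfrac13\sigma\min f_0-(3/\sigma)^{1/2}(\|F_1-F_0\|+\|F_2-F_0\|). \tag{13}$$

With probability tending to one,
$$a_*\ge N^{-3},\qquad|\mathbb P_NB-\mathbb PB|\le C\{\delta(\mathbb PB)^{1/2}+\delta^2\} \tag{14}$$
for all rectangles $B$ in the $(U,V)$-plane with sides parallel to the axes. The first assertion follows from (A3) and a union bound on the spacings of the doses. For the second, apply Bernstein's inequality to rectangles with open or closed sides on a grid of mesh $1/N$. Every rectangle lies between two of these whose probabilities differ by $O(1/N)$. On the event (14), $d$, $K$ and $R$ are bounded by powers of $N$.

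Inner intervals destroy the inequality for $L$ used in Theorem 1. We shall first move each allocation uphill to a stable one, and then show that the inequality holds up to a power of $N$ between stable allocations.

Number the units of $\kappa$ from left to right. A *transfer* moves a block of consecutively numbered units, one at a time in increasing order, into a single cell.

LEMMA 3. *For each $\eta\in\Omega$, the sum of $\rho(\kappa)$ over all $\kappa$ from which a transfer leads to $\eta$ is at most $B_1\rho(\eta)$, where $B_1=d^3R^3(K+1)^M$.*

PROOF. Fix the target cell and the cells of the first and last units of the block. Each other cell is then known either to be unchanged or to have been emptied. Now $\sum_{j=0}^K\rho_l(j)=(K+1)^{a_l}\rho_l(0)$. Summing $\rho_l(\kappa_l)/\rho_l(\eta_l)$ therefore gives at most $(K+1)^{a_l}$ for an emptied cell. By (4), it gives at most $R(K+1)^{a_l}$ for each of the three fixed cells. Multiplying these bounds proves the lemma.

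Choose a constant $A$ such that $N^A\ge2B_1$ on the event (14). A transfer is *improving* if it stays in $\Omega^+$, never takes $L$ below its initial value, and in the end multiplies $L$ by at least $N^A$. An allocation in $\Omega^+$ is *stable* if it admits no improving transfer.

Let $\mathcal F(C)$ be the class of distribution functions $F$ on $[0,1]$ for which $h=F-F_0$ satisfies
$$\|h\|\le C\varepsilon,\qquad\sup_{C\varepsilon\le x\le1-C\varepsilon}|h(x)|\le C\varepsilon,\qquad\sup_z\Big|\int_0^zh(x)dx\Big|\le C\delta. \tag{15}$$

LEMMA 4. *There is a constant $C_1$ such that, for large $N$, on the event* (14) *every stable allocation belongs to $\mathcal F(C_1)$.*

PROOF. Let $F$ be stable and let $\xi,\xi_0$ be the quantile functions of $F,F_0$. Note that $\xi_0$, with $\xi_0(0)=0$, is Lipschitz. Take $\gamma>0$ so small that $2\gamma$ is less than $\sigma\min f_0$ and both atoms of $F_0$. Then $F_0(J)\ge2\gamma$ for all possible $J$. The value of $\gamma$ is fixed in Step 2.

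Let $\psi(z)=1/z$ for $z\ge\gamma$, and continue $\psi$ to the left by its second-order Taylor polynomial at $\gamma$. Then $\psi$ is positive, decreasing and twice continuously differentiable, and $\psi(z)\le1/z$ for $z>0$. Put
$$G(x)=\mathbb P[1_J(x)\psi(F(J))]=\mathbb E\textstyle\sum_J1_J(x)F_0(J)\psi(F(J)),$$
and define $G_N$ by replacing $\mathbb P$ with $\mathbb P_N$.

*Step 1. A consequence of stability.* For $x,y\in[0,1]$ and $b=\varepsilon+|x-y|$, we claim that
$$\mathbb P_N|1_J(x)-1_J(y)|\le Cb,\qquad|(G_N-G)(x)-(G_N-G)(y)|\le C\delta b^{1/2}. \tag{16}$$
Indeed, $1_J(x)-1_J(y)$ is a difference of indicators of two rectangles, each of probability at most $C|x-y|$. Apply the fundamental theorem of calculus to $\psi(t-s)$ in both variables. It expresses $\psi(F(V)-F(U))$ as an integral of the indicators $1\{s\le F(U),\,t\le F(V)\}$ against a fixed finite signed measure. These are again indicators of rectangles, so (14) gives (16), uniformly in $F$.

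A block of units corresponds to an interval $S=(u,u+m]$ of quantile levels, with endpoints in $K^{-1}\mathbb Z$. Call $S$ *safe* for the target $x\in[0,1]$ if $m\le\varepsilon$ and $F(J_i)\ge\gamma$ for every $J_i$ which meets $\xi(S)$ and does not contain $x$. Suppose this holds, and put $b(t)=\varepsilon+|x-\xi(t)|$.

Moving a sub-block $S'$ to the cell containing $x$ changes $F(J_i)$ by
$$\Delta_i=\int_{S'}\{1_{J_i}(x)-1_{J_i}(\xi(t))\}dt.$$
Any of these masses which decreases remains above $\gamma/2$, so the new allocation is in $\Omega^+$. Considering the two signs of $\Delta_i$ separately gives
$$\log\{1+\Delta_i/F(J_i)\}\ge\psi(F(J_i))\Delta_i-C\Delta_i^2.$$
Use $|\Delta_i|\le m$, (16) and $\delta b^{1/2}\le\delta^2/m+mb$. The increase of $\log L$ is then at least $N\int_{S'}\Theta$, where
$$\Theta(t)=G(x)-G(\xi(t))-C\{\delta^2/m+mb(t)\}.$$
Suppose $\int_S\Theta\ge A\delta^2$. Choose $v\in[u,u+m]$ minimizing $\int_u^v\Theta$. Since $\Theta$ is constant on each unit, we may take $v\in K^{-1}\mathbb Z$. The transfer of $(v,u+m]$ is then improving, contrary to stability. Hence every safe block satisfies
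$$\int_S\{G(x)-G(\xi(t))\}dt\le C\Big\{\delta^2+m\int_Sb(t)dt\Big\}. \tag{17}$$

*Step 2. A lower bound for inner masses.* For $2\gamma\le p\le1$ and $0\le z\le1$ we have $(p\psi(z)-1)(p-z)\ge(p-z)^2$. Since $\sum_Jh(J)=0$, this and (12) give
$$\int G\,d(F_0-F)=\mathbb E\sum_J\{F_0(J)\psi(F(J))-1\}\{F_0(J)-F(J)\}\ge c_0\|h\|^2. \tag{18}$$
Take a finite set $\mathcal Z\subset[0,1]$ containing 0 and 1, with spacings at most $\sigma$. Every $J_i$ contains some $z\in\mathcal Z$. If it also contains $\xi(t)$, then $F(J_i)\ge|t-F(z)|$.

Partition $(0,1]$ into blocks with lengths in $[\delta/2,\delta]$. Those at distance at least $\gamma$ from $\{F(z):z\in\mathcal Z\}$ are safe for every target. Their total length is at least $1-C_0\gamma$, where $C_0=4\,\#\mathcal Z$. Sum (17) over these blocks, with $x$ maximizing the continuous function $G$. This gives
$$(1-C_0\gamma)\max G\le\int G\,dF+C\delta.$$
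As $\int G\,dF\le1$, we have $\max G\le2$ for small $\gamma$ and large $N$. By (18), $c_0\|h\|^2\le2C_0\gamma+C\delta$. The constants $c_0,C_0$ do not depend on $\gamma$. By (13), we can therefore fix $\gamma$ so small that, for large $N$, $F(J_i)\ge\gamma$ for all inner $J_i$.

*Step 3. The first bound in* (15). Partition $(0,1]$ into blocks $S=(u,u+m]$ with $m\in[\varepsilon/2,\varepsilon]$. Each is safe for $x_S=\xi_0(u)$. For if a first interval meets $\xi(S)$ and misses $x_S$, then $F(V)>u>F_0(V)\ge2\gamma$. If a last interval does so, then $F(U)<u+m\le F_0(U)+\varepsilon\le1-\gamma$.

Since $\int|\xi-\xi_0|=\int|h|$, summing (17) gives
$$\sum_S\int_S\{G(x_S)-G(\xi(t))\}dt\le C\varepsilon(\varepsilon+\|h\|).$$
The function $G-1=\mathbb E\sum_J1_J\{F_0(J)\psi(F(J))-1\}$ has total variation at most $C\|h\|$. Replacing $x_S$ by $\xi_0(t)$ thus changes the left side by at most $C\varepsilon\|h\|$, and turns it into the left side of (18). Hence $\|h\|\le C\varepsilon$.

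*Step 4. The other two bounds.* Taylor's formula now gives $G=1+H+O(\varepsilon^2)$ uniformly, where
$$H(x)=-\mathbb E\textstyle\sum_J1_J(x)h(J)/F_0(J).$$
This function is absolutely continuous with derivative $\mathcal Ih$, where on $(0,1)$
$$\mathcal I\phi(x)=\mu(x)\phi(x)-\int\omega(x,y)\phi(y)dy,\qquad\omega(x,y)=\frac{q(x,y)+q(y,x)}{|F_0(x)-F_0(y)|},$$
$$\mu(x)=\frac{q_1(x)}{F_0(x)}+\frac{q_2(x)}{1-F_0(x)}+\int\omega(x,y)dy.$$
By (A1) and (A2), $\omega$ and $\mu$ are Lipschitz and $\mu\ge c$. The operator $\mathcal I$ is symmetric, with quadratic form $\mathbb E\sum_J\phi(J)^2/F_0(J)$. By (12), it has a bounded inverse on $L^2[0,1]$.

Let $|t-u|\le\varepsilon$ and $x=\xi_0(u)$. If $\xi(t)<y<x$, then $F(y)\ge t$ and $F_0(y)\le u-c(x-y)$. Together with $\|h\|\le C\varepsilon$, this gives $\mathcal Ih(y)\ge c(x-y)-C\varepsilon$. If $x<y<\xi(t)$, we get similarly $\mathcal Ih(y)\le-c(y-x)+C\varepsilon$. In either case, integration yields
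$$G(\xi_0(u))-G(\xi(t))\ge c|\xi_0(u)-\xi(t)|^2-C\varepsilon^2. \tag{19}$$

For the blocks of Step 3, (17) and (19) imply $\int_S|x_S-\xi(t)|^2dt\le C\varepsilon^3$. Each block therefore contains a level $t$ with $|\xi(t)-\xi_0(t)|\le C\varepsilon$. Successive such levels are at most $2\varepsilon$ apart, so monotonicity of $F$ gives the second bound in (15).

Next let $y\in[0,1)$. Since $2\gamma\le F_0(y)\le1-2\gamma$, a block with length in $[\delta/2,\delta]$ containing $F_0(y)$ is safe for every target $x$. By (17), and (19) with $u=F_0(y)$, we have $G(x)-G(y)\le C\delta$. Thus the oscillation of $H$ is at most $C\delta$.

Finally let $\phi=\mathcal I^{-1}1_{[0,z]}$. The identity $\mu\phi=1_{[0,z]}+\int\omega(\cdot,y)\phi(y)dy$ shows that the supremum norm and total variation of $\phi$ are bounded uniformly in $z$. Integration by parts gives
$$\int_0^zh=\int\phi\,\mathcal Ih=\int\phi\,dH=O(\delta).$$
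This completes the proof.

We next compare the likelihood $L(F)=\prod_iF(J_i)$ with
$$\tilde L(F)=\prod_{J_i\text{ not inner}}F(J_i)\prod_{J_i\text{ inner}}\frac{\{F(V_i)-F_0(U_i)\}\{F_0(V_i)-F(U_i)\}}{F_0(J_i)}.$$
Like a quantal response likelihood, $\tilde L$ is a product of affine functions of single values of $F$. By (13), the factors in braces are bounded away from zero on each class $\mathcal F(C)$ for large $N$.

LEMMA 5. *For every $C_2$ there is $C_3$ such that, with probability tending to one,*
$$N^{-C_3}\tilde L(F)\le L(F)\le N^{C_3}\tilde L(F)\qquad\text{for all }F\in\mathcal F(C_2).$$

PROOF. We have $L=\tilde L\exp(N\mathbb P_N\chi_h)$. Here $\chi_h$ vanishes except on inner intervals $(u,v]$, where, with $p=F_0(v)-F_0(u)$,
$$\chi_h(u,v)=\log\frac{p\{p+h(v)-h(u)\}}{\{p+h(v)\}\{p-h(u)\}}=\int_0^{h(v)}\!\!\int_0^{h(u)}\frac{ds\,dt}{(p+t-s)^2}.$$
By (13), for any two members $F_0+h$ and $F_0+\bar h$ of the class,
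$$\begin{aligned}|\chi_h|&\le C|h(u)h(v)|,\\ |\chi_h-p^{-2}h(u)h(v)|&\le C|h(u)h(v)|\{|h(u)|+|h(v)|\},\\ |\chi_h-\chi_{\bar h}|&\le C\{|h(u)-\bar h(u)||h(v)|+|\bar h(u)||h(v)-\bar h(v)|\}.\end{aligned} \tag{20}$$
Inner intervals have density $qp$ under $\mathbb P$. Therefore
$$\mathbb P\chi_h=\iint(q/p)\,h(u)h(v)\,du\,dv+O(\varepsilon^3)=O(\delta^2).$$
The last step uses integration by parts in each variable, the smoothness of $q/p$ and the third bound in (15). Thus $N\mathbb P\chi_h=O(\log N)$, and it remains to bound $N(\mathbb P_N-\mathbb P)\chi_h$.

Consider first the corner $u<C_2\varepsilon$, $v>1-C_2\varepsilon$. Monotonicity gives $h(u)\le C\varepsilon$, and $h\le h(u)+C\varepsilon$ on $[0,u]$. As $\|h\|\le C\varepsilon$, it follows that $|h(u)|\le C\varepsilon u^{-1/2}$. Similarly $|h(v)|\le C\varepsilon(1-v)^{-1/2}$. So $|\chi_h|\le C\zeta$ in the corner, where $\zeta=\min\{1,\varepsilon^2(u(1-v))^{-1/2}\}$ there and $\zeta=0$ elsewhere. We have $N\mathbb P\zeta^2\le N\mathbb P\zeta\le C\log N$. By Chebyshev's inequality, $N\mathbb P_N\zeta\le C\log N$ with probability tending to one.

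Now set the functions $\chi_h$ equal to zero in the corner. By (15) and (20), they satisfy $|\chi_h|\le\beta$ and $\mathbb P\chi_h^2<r^2$, with $\beta=C\varepsilon$ and $r=C\varepsilon^2$. Distribution functions can be covered by $e^{C/y}$ brackets of $L^2[0,1]$-width $y$ (van der Vaart and Wellner (1996), Theorem 2.7.5). For $y\le\varepsilon$, choose a member of $\mathcal F(C_2)$ in each bracket that contains one. The last line of (20) then gives brackets for the $\chi_h$ of $L^2(\mathbb P)$-width $C\varepsilon y$. Their bracketing numbers $N_{[\,]}$ thus satisfy
$$\mathcal J=\int_0^r\{1+\log N_{[\,]}(y)\}^{1/2}dy\le C\varepsilon^{3/2}.$$
Lemma 3.4.2 of the same book states that, for a class with these bounds $\beta$ and $r$,
$$E^*\sup_hN|(\mathbb P_N-\mathbb P)\chi_h|\le C(N^{1/2}\mathcal J+\beta\mathcal J^2/r^2).$$
The right side is $O((\log N)^{1/2})$, and Markov's inequality finishes the proof.

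We can now prove the second main result.

THEOREM 2. *Assume* (A1)–(A3). *There is a constant $C$, depending only on $F_0$, $\alpha$ and the law of the doses, such that with probability tending to one the data have the following properties. The sampler* (1) *has relaxation time at most $N^C$. For every starting point and every $0<\beta<1$, it is within $\beta$ of the posterior in total variation after $N^C\log(2/\beta)$ steps.*

PROOF. Work on the event (14) and the event of Lemma 5 with $C_2=6C_1$. For each unstable $\kappa\in\Omega^+$, choose one improving transfer and call its endpoint $\kappa^+$. Since $1\le L\le K^N$ on $\Omega^+$, iteration reaches a stable allocation $\hat\kappa$ after at most $N\log_2K$ transfers, each of at most $K$ steps.

Join $\kappa$ to $\kappa'$ by ascending to $\hat\kappa$, following the path of Lemma 2 to $\hat\kappa'$, and reversing the ascent from $\kappa'$. These paths have polynomial length. We verify (5).

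By Lemma 3 and the choice of $A$,
$$\textstyle\sum_{\kappa:\,\kappa^+=\eta}w(\kappa)\le N^{-A}B_1w(\eta)\le w(\eta)/2.$$
Let $\bar w(\eta)$ be the total weight of all $\kappa$ whose sequence $\kappa,\kappa^+,\kappa^{++},\ldots$ contains $\eta$. Then $\bar w(\eta)=w(\eta)+\sum_{\kappa^+=\eta}\bar w(\kappa)$, so induction on $L$ gives $\bar w\le2w$. Along an improving transfer $L$ is at least its initial value. A second use of Lemma 3 therefore bounds the total weight of starting points whose ascent visits $\eta$ by $2(1+B_1)w(\eta)$. The ascents and descents together contribute at most $4(1+B_1)Zw(\eta)$ to (5).

Now let $\eta$ be on the middle part, and put $\eta'=\hat\kappa+\hat\kappa'-\eta$. By Lemma 4, both $\hat\kappa$ and $\hat\kappa'$ belong to $\mathcal F(C_1)$. By Lemma 2(a), $\eta$ and $\eta'$ satisfy the first two bounds in (15) with constant $2C_1$. By (a) and (c), any interval $[0,z]$ splits into at most three intervals, on each of which the integrals of their distribution functions lie between those for $\hat\kappa$ and $\hat\kappa'$. Hence $\eta,\eta'\in\mathcal F(6C_1)$. They also belong to $\Omega^+$, by (13) for inner intervals and by (a) for the others.

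The argument of Theorem 1 applies to each affine factor of $\tilde L$, and gives $\tilde L(\hat\kappa)\tilde L(\hat\kappa')\le\tilde L(\eta)\tilde L(\eta')$. By Lemma 5 and (11),
$$\bar w(\hat\kappa)\bar w(\hat\kappa')\le4R^4N^{4C_3}w(\eta)w(\eta').$$
By the count in Lemma 2, the middle parts contribute at most $16d^4(K+1)^4R^4N^{4C_3}Zw(\eta)$ to (5).

Thus $\Lambda$ and $B$ in Lemma 1 are bounded by powers of $N$, and so is $\tau$. The assertion about total variation follows from (3), after enlarging $C$.

REMARK 2. One step of (1) needs $O(N)$ gamma and uniform variables and at most $O(N^2)$ arithmetic operations. On the event of Theorem 2, averaging independent runs therefore gives the Bayes estimate of $F(x)$ to accuracy $\beta$, with any fixed confidence, in a number of such operations polynomial in $N$ and $1/\beta$. By Remark 1, the Pólya urn sampler and Doss's sampler also mix in polynomial time on this event. Separation of the doses is used in both Lemma 4 and Lemma 5. We make no claim for schedules without it, or for arbitrary sets of intervals.

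**4. Acknowledgement.** Several of the methods come from earlier work. Bounding the load of a family of paths through a complementary state is due to Jerrum and Sinclair (1989). Morris and Sinclair (2004) used such paths to respect a bounded number of linear constraints, whereas Lemma 2 must respect all partial sums. The walks in that lemma were suggested by the transformation of Pitman (1975). Routing states along moves with polynomial gains follows Yang, Wainwright and Jordan (2016). Inequality (17) is an approximate form of the optimality conditions for the maximum likelihood estimate (Groeneboom and Wellner (1992)), and the inversion of $\mathcal I$ follows the treatment of smooth functionals by Geskus and Groeneboom (1997).
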